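# Missing Mass of Low-Rank Markov Chains Without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Good-Turing (GT) estimator approaches the stationary missing mass of a rank-2 Markov chain if the spectral gap is large enough, while no estimator can do so without a gap. We ask what GT is estimating when there is no gap. The answer is the probability of a transition to an unseen state, averaged along the observed path. For every stationary chain of nonnegative rank $r$, including reducible and periodic chains, GT estimates this quantity with mean-squared error at most $0.608\ldots/n+O(r^2/n^2)$. The leading constant is that of independent samples, and both this constant and the order of the second term are minimax optimal. For ordinary rank $r$, the same bound holds with an extra factor of $\ln^2 n$ in the second term, and uniformly consistent estimation is possible exactly when $r=o(n)$. The main tool is a version of Foster's network theorem in which the rank replaces the number of states.

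## I. INTRODUCTION

### A. Preliminaries

Let $(X_t)$ be a stationary Markov chain on a finite alphabet $\mathcal X=[K]$, with transition probability matrix (t.p.m.) $P$ and state distribution $\pi$. We discard states with $\pi_x=0$, and we assume neither irreducibility nor aperiodicity. The sample is $X^n=(X_1,\ldots,X_n)$.

Write $I(\cdot)$ for an indicator, $F_x$ for the number of times $x$ occurs in $X^n$, and $\phi_l$ for the number of states with $F_x=l$. Let $U\triangleq\{x:F_x=0\}$. The stationary missing mass and the Good-Turing estimator [1] are
$$M_0\triangleq\pi(U),\qquad G_0\triangleq\phi_1/n .$$
Given the past, $X_t$ is drawn from $q_t\triangleq P(X_{t-1},\cdot)$. We define the *local missing mass* as
$$\bar M_0\triangleq\frac1n\sum_{t=1}^n q_t(U).\tag{1}$$
It is the chance of obtaining an unseen state when a fresh transition is made from a uniformly chosen position of the path. For independent and identically distributed (iid) samples, $\bar M_0=M_0$. Replacing the unobserved $X_0$ by $X_n$ changes (1) by at most $1/n$.

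Let $r$ be the rank of $P$. The nonnegative rank $r_+\ge r$ is the least inner dimension of a factorization $P=RS$ into nonnegative matrices, which can be rescaled to be stochastic. If $r\le2$, the rows of $P$ lie on a segment between two of them, so $r_+=r$. Throughout, $C$ and the constants in $O(\cdot)$ are universal.

## II. PRIOR WORK AND PROBLEM SETTING

For iid samples, GT has bias $O(1/n)$ [2]. Its worst-case mean-squared error (MSE) is asymptotic to $c_*/n$ [3], [4], where
$$c_*\triangleq\max_{0<\mu\le1}\mu(1-\mu-\ln\mu)=0.6080\ldots$$
Yi and You [5, Theorem 2.1] proved that the minimax MSE over finitely supported iid laws is also $(c_*+o(1))/n$.

Chandra, Thangaraj and Rajaraman [6] proposed studying GT through the rank of $P$. For rank 2, with eigenvalues $1,\lambda_2,0,\ldots,0$, they bounded the bias relative to $M_0$ using the spectral gap $\beta\triangleq1-\lambda_2$. For diagonalizable rank-2 chains, they later placed the minimax MSE between the orders $1/(n\beta)$ and $1/(n\beta^5)$ [7].

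For chains of any rank with a known bound $T$ on the mixing time, windowed estimators of $M_0$ attain MSE $O(T/n)$, up to a logarithm in [8] and without it in [9]. The same rate is minimax for estimating the probability that $X_{n+1}$ is new [10]. Prediction without a spectral gap is studied in [11], with rates that depend on $K$.

All of these Markov guarantees for missing mass become vacuous as the chain approaches a reducible one. For $M_0$, this is unavoidable. In an example from [6], $P$ consists of two uniform diagonal blocks, and the sample never sees one of them. Yet GT is not behaving badly in that example, since it estimates the missing mass of the block that was visited. This suggests the following question.

*Does low rank alone make GT an accurate estimator of a missing mass, however poorly the states are connected?*

The difficulty lies between the iid and the reducible cases, where the chain may move between overlapping groups of states on many time scales, including the scale $n$.

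## III. RESULTS

The first theorem answers the question affirmatively. We know of no earlier guarantee for GT on these chains that is free of both the alphabet size and all mixing parameters. Let
$$\rho\triangleq\min\{r_+,\ r\ln(en)\}.$$

**Theorem 1.** For every stationary Markov chain and every $n\ge2$,
$$|E[G_0-\bar M_0]|\le \frac{C\rho}{n},\tag{2}$$
$$E[(G_0-\bar M_0)^2]\le\frac{c_*}{n}+\frac{C\rho^2}{n^2},\tag{3}$$
$$E[(G_0-\bar M_0)^2]\le C\,\frac rn\ln\Big(e+\frac nr\Big).\tag{4}$$

No estimator avoids the quadratic dependence on the rank.

**Theorem 2.** Let $2\le r\le n$. For every estimator $\hat M(X^n)$, there is an irreducible, aperiodic stationary chain of nonnegative rank at most $r$ for which
$$E[(\hat M-\bar M_0)^2]\ge\frac{r^2}{300\,n^2}.$$

Let $\mathcal R_n(r)$ be the minimax MSE for $\bar M_0$ over stationary chains of rank at most $r$ on all finite alphabets. Define $\mathcal R_n^+(r)$ in the same way using nonnegative rank. The rank may grow with $n$.

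**Corollary 3.** The following hold, and GT attains the upper bound in each case.

1. For large $n$ and $1\le r\le n$, $\ \mathcal R^+_n(r)=\Theta(1/n+r^2/n^2)$.
2. If $r=o(\sqrt n)$, then $n\mathcal R_n^+(r)\to c_*$. If $r=o(\sqrt n/\ln n)$, then $n\mathcal R_n(r)\to c_*$.
3. $\mathcal R_n(r)\to0$ if and only if $r=o(n)$.

The method also applies to a single row of $P$. Let $N_y$ count the times $t\in[n]$ with $X_{t-1}=y$, and let $\phi_{1,y}$ count those among them with $F_{X_t}=1$.

**Corollary 4.** For every state $y$,
$$E\big[(\phi_{1,y}-N_yP(y,U))^2\big]\le3n\pi_y+C\rho^2 .$$

Thus, for a frequent state $y$, the fraction of its successors that are singletons estimates the probability that $y$ is followed by an unseen state.

Next, we return to $M_0$. As in [6], let $\theta\le1$ be the largest total variation distance between two rows of $P$.

**Corollary 5.** For a rank-2 chain with $\beta>0$,
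$$\sqrt{E[(G_0-M_0)^2]}\le\sqrt{\frac{c_*}n+\frac C{n^2}}+\frac{\theta}{\sqrt{2n\beta}} .\tag{5}$$

This improves the upper bound of [7] from order $1/(n\beta^5)$ to $1/(n\beta)$, matching the lower bound there. For $\beta\le1$, the estimator of [9] also has this order, but it must be given a bound on the mixing time. The gap enters (5) only through $\bar M_0-M_0$.

We illustrate the results on the chains considered in [6].

**Reducible chain:** For the two-block chain, $\bar M_0$ is the missing mass of the visited block, and (3) reduces to the iid bound.

**Weakly connected chains:** The rank-2 chains $P_1,P_2,P_3$ of [6] have $K=n$ states, of which $\Theta(n^\kappa)$ connect the two halves, and $\beta=\Theta(n^{\kappa-1})$. The bias bounds there need $\kappa>2/3$. By (5), the MSE relative to $M_0$ is $O(n^{-\kappa})$ for every $\kappa\in(0,1]$, which accounts for the convergence seen in their simulations at $\kappa=1/4$. Relative to $\bar M_0$, the MSE is at most $c_*/n+O(1/n^2)$ regardless of $\kappa$.

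**Periodic chains:** For the chain that cycles through $r$ uniform blocks of size $n/r$, we have $r_+=r$ and $\bar M_0=M_0$. The absolute bias is $\frac rn(1-\frac rn)^{n/r-1}\ge r/(en)$ by [6, Eq. (8)], so the order in (2) is attained.

Whether the logarithms are needed when $r_+$ is much larger than $r$ is not settled here.

## IV. PROOFS OF THEOREMS AND COROLLARIES

### A. Theorem 1

For $f:\mathcal X\to\mathbb R$, let $Lf\triangleq f-Pf$, $\|f\|\triangleq\sum_x\pi_x|f(x)|$ and $\operatorname{osc}f\triangleq\max f-\min f$. Define
$$d_N(y,x)\triangleq\sup\{|Pf(y)-Pf(x)|:\ \|Lf\|\le1,\ \operatorname{osc}f\le N\},$$
$$w(y)\triangleq\max_z P(y,z)/\pi_z .$$
States on opposite sides of a bottleneck can be far apart in $d_N$. The key lemma shows that the average length of one step is nevertheless controlled by the rank.

**Lemma 6.**

1. $\sum_z\max_yP(y,z)\le r$ and $E[w(X_0)]\le r$.
2. $E[d_N(X_0,X_1)]\le C\min\{r_+,\ r\ln(e+N/r)\}$ for all $N\ge1$.

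*Proof.* See Section V. ∎

Part 2 is modeled on Foster's theorem [12] and its extension by Tetali [13]. These say that, in an irreducible chain, the mean hitting time from $X_1$ back to $X_0$ averages to $K-1$.

Put $\gamma\triangleq1+2d_n$ and $\bar\gamma\triangleq E[\gamma(X_0,X_1)]$. By Lemma 6,
$$\bar\gamma\le C\min\{r_+,\ r\ln(e+n/r)\}=O(\rho).\tag{6}$$
For $B\subseteq\mathcal X$, define
$$g_k^{B,i}(y)\triangleq\Pr(\text{at most $i$ of }X_1,\ldots,X_k\text{ lie in }B\mid X_0=y),$$
$$\alpha_j^B(y)\triangleq\Pr(X_1,\ldots,X_j\notin B\mid X_j=y),$$
and abbreviate $g^{B,0}_k$ to $g^B_k$.

**Lemma 7.** For all $B,i,x,y$,
$$\sum_{k=0}^{n-1}\big|g^{B,i}_k(x)-g^{B,i}_{k+1}(y)\big|\le\gamma(y,x).$$

*Proof.* See Section V. ∎

Consequently, for any weights $\omega_t(y,a)\in[0,1]$,
$$\Big|\sum_{t=1}^n\sum_{y,a}\pi_yP(y,a)\,\omega_t(y,a)\big[g^{\{a\},i}_{n-t}(a)-g^{\{a\},i}_{n-t+1}(y)\big]\Big|\le\bar\gamma .\tag{7}$$
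We will also use, for $s\ge0$ and any state $a$,
$$E\Big[\sum_{t=s+1}^n q_t(a)I(F_a=0)\ \Big|\ X_0,\ldots,X_s\Big]\le1.\tag{8}$$
This holds because the $t$-th term has conditional mean at most the conditional probability that the first visit to $a$ after time $s$ occurs at time $t$.

In the spirit of the Chen-Stein method [14], we compare an actual occurrence of a state with a potential one. Let $J_t\triangleq I(F_{X_t}=1)$ and
$$\xi_t(a)\triangleq I(X_t=a,F_a=1)-q_t(a)I(F_a=0),$$
$$\eta_t\triangleq\sum_a\xi_t(a)=J_t-q_t(U),\qquad D\triangleq\sum_{t=1}^n\eta_t=n(G_0-\bar M_0).$$

*1) Bias:* By the Markov property,
$$E[\xi_t(a)]=\sum_y\pi_yP(y,a)\,\alpha_{t-1}^{\{a\}}(y)\big[g^{\{a\}}_{n-t}(a)-g^{\{a\}}_{n-t+1}(y)\big].$$
So (7) gives $|E[D]|\le\bar\gamma$, which proves (2).

*2) Diagonal terms:* We have $\eta_t^2=J_t-q_t(U)^2-2q_t(U)\eta_t$, and
$$q_t(U)\eta_t=\sum_{a,b}q_t(b)I(F_b=0)\,\xi_t(a).$$
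For $a\ne b$ and $B=\{a,b\}$, the summand has mean
$$\sum_y\pi_yP(y,a)P(y,b)\,\alpha^B_{t-1}(y)\big[g^B_{n-t}(a)-g^B_{n-t+1}(y)\big].$$
Sum over $t$ using Lemma 7, and then over $b$, $a$ and $y$. The result is at most $\bar\gamma$ in absolute value.

For $a=b$, the summand is $-q_t(a)^2I(F_a=0)$. By (8), these terms contribute at most $\sum_a\max_yP(y,a)\le r$ in absolute value. Hence,
$$\sum_tE[\eta_t^2]=E[\phi_1]-\sum_tE[q_t(U)^2]+O(\bar\gamma+r).\tag{9}$$

*3) Off-diagonal terms:* For $s<t$ and states $a,b$, possibly equal, set $B=\{a,b\}$ and
$$\begin{aligned}\zeta_{s,t}(a,b)\triangleq{}&\big[I(X_s=a)-q_s(a)I(X_s\notin B)\big]\\&\times\big[I(X_t=b)-q_t(b)I(X_t\notin B)\big]\prod_{j\in[n]\setminus\{s,t\}}I(X_j\notin B).\end{aligned}$$

**Lemma 8.** The quantity
$$\Sigma\triangleq\sum_{y,a,z,b}\Big|\sum_{s<t}E\big[\zeta_{s,t}(a,b)\,I(X_{s-1}=y,X_{t-1}=z)\big]\Big|$$
satisfies $\Sigma\le C\rho^2$ and $\Sigma\le2n\bar\gamma$.

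*Proof.* See Section V. ∎

If $a\ne b$, then $\zeta_{s,t}(a,b)=\xi_s(a)\xi_t(b)$. If $a=b$, then
$$\xi_s(a)\xi_t(a)=q_s(a)q_t(a)I(F_a=0),\tag{10}$$
which is one of the four terms of $\zeta_{s,t}(a,a)$. Accounting for the other three gives
$$\sum_{s<t}\eta_s\eta_t=\sum_{s<t}\sum_{a,b}\zeta_{s,t}(a,b)-\phi_2+V+V',\tag{11}$$
where
$$V\triangleq\sum_{s<t}J_s\,q_t(X_s),\qquad V'\triangleq\sum_{s<t}J_t\,q_s(X_t).$$

Both $V$ and $V'$ have mean close to $E[\phi_2]$. First, count each state seen twice at its second occurrence. Then $E[\phi_2-V]$ is the sum in (7) with $i=0$ and
$$\omega_t(y,a)=\Pr(a\text{ occurs exactly once in }X_1,\ldots,X_{t-1}\mid X_{t-1}=y).$$
Therefore,
$$|E[V-\phi_2]|\le\bar\gamma .\tag{12}$$

Next, count each such state at its first occurrence, and observe that
$$V'+\sum_tJ_tq_t(X_t)=\sum_{s,a}q_s(a)\,I(X_1,\ldots,X_{s-1}\ne a,\ F_a=1).$$
The probability of exactly one visit to $a$ in $k$ steps is $g_k^{\{a\},1}-g_k^{\{a\},0}$. So two applications of (7), with $\omega_s(y,a)=\alpha_{s-1}^{\{a\}}(y)$, show that the right side has mean within $2\bar\gamma$ of $E[\phi_2]$. Also, $\sum_tJ_tq_t(X_t)\le\sum_a\max_yP(y,a)\le r$. Hence, $|E[V'-\phi_2]|\le2\bar\gamma+r$.

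Combining these estimates with (9) and (11), we obtain
$$E[D^2]=E[\phi_1+2\phi_2]-\sum_tE[q_t(U)^2]+O(\Sigma+\bar\gamma+r).\tag{13}$$
This extends the iid risk expansion of [3]. Since $\phi_1+2\phi_2\le n$, Lemma 8 and (6) give (4).

*4) The constant:* Let $\mu\triangleq E[G_0]$. By Jensen's inequality and (2),
$$\sum_tE[q_t(U)^2]\ge n(E[\bar M_0])^2\ge n\mu^2-O(\rho).\tag{14}$$

The sequence $X_{n+1},X_n,\ldots,X_1$ is a stationary chain with t.p.m. $P^*(x,y)=\pi_yP(y,x)/\pi_x$, which has the same rank and nonnegative rank as $P$. For $s\in[n]$, put
$$Y_s\triangleq\sum_{t=s+1}^nP(X_{t-1},X_s)+\sum_{t=1}^{s-1}P^*(X_{t+1},X_s).$$
Applying (12) and (6) to both chains gives
$$2E[\phi_2]=\sum_sE[J_sY_s]+O(\rho).\tag{15}$$

Given $X_s=a$, the past and the future are independent. A step away from time $s$, in either direction, that has conditional probability $p$ of hitting $a$ contributes to $J_se^{Y_s}$ a factor with conditional mean $(1-p)e^p\le1$. Hence, $E[J_se^{Y_s}]\le1$.

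If $\mu>0$, apply Jensen's inequality to the probability measure with weights $J_s/(n\mu)$ on pairs consisting of an index $s$ and a path. This gives
$$\sum_sE[J_sY_s]\le n\mu\ln\frac{\sum_sE[J_se^{Y_s}]}{n\mu}\le-n\mu\ln\mu .\tag{16}$$
If $\mu=0$, the left side is zero, and we read $\mu\ln\mu$ as zero. Substituting (14)–(16) into (13) yields
$$E[D^2]\le n\mu(1-\mu-\ln\mu)+O(\rho^2),$$
which proves (3). ∎

### B. Theorem 2

Let $k=\lfloor r/2\rfloor$, so that $r/3\le k\le n/2$. Among $K$ states, name $k+1$ special ones $a_0,\ldots,a_k$. For $i<k$, the chain moves from $a_i$ to $a_{i+1}$ with probability one. From every other state, it moves to $a_0$ with probability $1/n$, and otherwise to a uniformly chosen non-special state.

This chain is irreducible and aperiodic. It has $k+1\le r$ distinct rows, so $r_+\le r$. The states outside $\{a_0,\ldots,a_{k-1}\}$ have total stationary mass $1/(1+k/n)\ge2/3$.

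Let $\mathcal E$ be the event that $X_0\notin\{a_0,\ldots,a_{k-1}\}$, that $a_0$ occurs at some time in $[n-k]$, and that $X_1,\ldots,X_n$ are distinct. Then
$$\lim_{K\to\infty}\Pr(\mathcal E)\ge\frac23\cdot\frac{n-k}n\Big(1-\frac1n\Big)^{n-k-1}\ge\frac1{3e}.$$
On $\mathcal E$, the $k$ forced steps have $q_t(U)=0$, so $\bar M_0\le1-k/n$.

Relabel the states by a uniformly random permutation. Given $\mathcal E$, the sample is then uniform over $n$-tuples of distinct states. An iid uniform sample has the same law given that its entries are distinct. That event has probability tending to one, and on it $\bar M_0=1-n/K$.

For any estimate, the squared distances to two numbers that are $\Delta$ apart add up to at least $\Delta^2/2$. So the larger of the two average risks is at least
$$\frac{1-o(1)}{3e}\cdot\frac{k^2}{4n^2}\ge\frac{(1-o(1))\,r^2}{108e\,n^2}\qquad(K\to\infty).$$
Since $108e<300$, the theorem follows for large $K$. ∎

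### C. Corollaries 3, 4 and 5

*1) Proof of Corollary 3:* The upper bounds follow from (3) and (4). Each class contains the iid laws, for which $\bar M_0=M_0$, so both risks are at least $(c_*-o(1))/n$ by [5]. The remaining lower bounds follow from Theorem 2, applied with $\min\{r,n\}$.

*2) Proof of Corollary 4:* The error equals $\sum_tI(X_{t-1}=y)\eta_t$. Expand its square. Since $|\eta_t|\le1$, the diagonal terms contribute at most $n\pi_y$. The off-diagonal terms with $a\ne b$ contribute at most $2\Sigma\le C\rho^2$. By (10) and (8), those with $a=b$ contribute at most
$$2\sum_sE\Big[I(X_{s-1}=y)\sum_aq_s(a)\Big]=2n\pi_y.$$

*3) Proof of Corollary 5:* The column space of $P$ is two-dimensional and contains the constants. Centering the columns therefore gives $P(y,x)=\pi_x+v(y)u(x)$, where $\sum_y\pi_yv(y)=0$ and $\sum_xu(x)=0$. Taking the trace shows that $\sum_xu(x)v(x)=\lambda_2$, so $Pv=\lambda_2v$.

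Scale $u$ so that $\sum_x|u(x)|=2$. Then $|u(U)|\le1$ and $\operatorname{osc}v=\theta$. Since $\bar M_0-M_0=u(U)\cdot\frac1n\sum_tv(X_{t-1})$, we get
$$E[(\bar M_0-M_0)^2]\le\frac{\theta^2}{4n^2}\sum_{s,t}\lambda_2^{|s-t|}\le\frac{\theta^2}{2n\beta}.$$
Here the double sum is at most $2n/\beta$ if $\lambda_2\ge0$, and at most $n\le2n/\beta$ otherwise. Now use (3), with $r_+=2$, and the triangle inequality. ∎

## V. PROOFS OF LEMMAS

We use two elementary facts. First, $Lf$ has mean zero under $\pi$, so
$$Lf\le u\ \text{ and }\ u\ge0\quad\Longrightarrow\quad\|Lf\|\le2\|u\|.\tag{17}$$
Second, let $\mathcal V$ be a linear space of functions on the support of a finite probability distribution, and let $\Lambda$ be the sum of the squares of an orthonormal basis of $\mathcal V$. By the Cauchy-Schwarz inequality,
$$E[\Lambda]=\dim\mathcal V,\qquad v^2\le\Lambda\,E[v^2]\quad\text{for all }v\in\mathcal V.\tag{18}$$
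This is the leverage-score view of Foster's theorem, as in [15].

### A. Lemma 6

*1) Part 1:* For each $z$, choose $y(z)$ maximizing $P(y,z)$. The matrix with entries $P(y(z),z')$ is stochastic and has rank at most $r$. It has at most $r$ nonzero eigenvalues, each of modulus at most one, so its trace $\sum_z\max_yP(y,z)$ is at most $r$. The same bound for $P^*$ reads $E[w(X_0)]\le r$.

Part 2 applies (18) to truncations of $f$, by means of the following lemma.

**Lemma 9.** Let $\|Lf\|\le1$. Let $\tau$ map each real number to the nearest point of a closed interval of length $\ell$, and let $h=\tau\circ f$. Then $\|Ph-\tau\circ Pf\|\le1$, and
$$E[(u(X_1)-u(X_0))^2]\le2\ell\qquad\text{for }u=h\text{ and }u=Ph.$$

*Proof.* See the Appendix. ∎

*2) Part 2, nonnegative rank:* Write $P=RS$ with stochastic factors of inner dimension $r_+$. Insert hidden states $Z_t$ so that the step $X_{t-1}\to Z_t$ uses $R$ and the step $Z_t\to X_t$ uses $S$. Then $(Z_t)$ is a stationary chain with t.p.m. $Q=SR$ and distribution $\nu=\pi R$.

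Let $\|Lf\|\le1$ and $\psi=Sf$. Since $\psi-Q\psi=SLf$ and $\nu S=\pi$, this function has $L^1(\nu)$ norm at most one. So Lemma 9 applies to $\psi$ and the hidden chain.

Take $\Lambda$ from (18) for the space of all functions $(i,j)\mapsto u(i)-u(j)$, under the law of $(Z_0,Z_1)$. Then $E[\Lambda]\le r_+$. For a pair $(i,j)$ of positive probability, truncate $\psi$ to the interval with endpoints $\psi(i)$ and $\psi(j)$. Its length $\ell$ satisfies $\ell^2\le2\ell\Lambda(i,j)$. Therefore,
$$|\psi(Z_0)-\psi(Z_1)|\le2\Lambda(Z_0,Z_1).$$
Also, $Pf(X_t)=E[\psi(Z_{t+1})\mid Z_t,X_t]$, so for $t=0,1$,
$$|Pf(X_t)-\psi(Z_t)|\le2E[\Lambda(Z_t,Z_{t+1})\mid Z_t,X_t].$$
These three bounds do not depend on $f$. Adding them gives $E[d_N(X_0,X_1)]\le6r_+$.

*3) Part 2, ordinary rank:* Now take $\Lambda$ from (18) for the space of functions $(y,x)\mapsto Pu(y)-Pu(x)$, under the law of $(X_0,X_1)$. Then $E[\Lambda]\le r$. Define
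$$\chi(y)\triangleq w(y)+\sum_xP(y,x)\Lambda(y,x),$$
so that $E[\chi(X_0)]\le2r$. Fix $f$ with $\|Lf\|\le1$ and $\operatorname{osc}f\le N$. By Lemma 9, every truncation $h$ of $f$ to an interval of length $\ell$ satisfies
$$(Ph(y)-Ph(x))^2\le2\ell\Lambda(y,x)\quad\text{whenever }P(y,x)>0.\tag{19}$$

We first bound the spread of $f$ after one step. Fix $y$, let $W\sim P(y,\cdot)$, and let $m_0$ be a median of $Pf(W)$. Note that $E|u(W)|\le w(y)\|u\|$ for every $u$.

Truncate to $[m_0,m_0+\ell]$ and put $Y=\tau(Pf(W))$. Since $|Y-Ph(W)|\le\ell$, Lemma 9 and (19) give
$$\operatorname{Var}Y\le2E[(Y-Ph(W))^2]+2E[(Ph(W)-Ph(y))^2]\le4\ell\chi(y).$$
On the other hand, $Y=m_0$ with probability at least $1/2$, so
$$\operatorname{Var}Y\ge\tfrac12\ell^2\Pr(Pf(W)\ge m_0+\ell).$$
The lower tail is treated in the same way. Thus, for all $\ell>0$,
$$\Pr(|Pf(W)-m_0|\ge\ell)\le\min\Big\{1,\frac{16\chi(y)}{\ell}\Big\}\le\frac{17\chi(y)}{\chi(y)+\ell}.$$
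Integrate over $0<\ell\le N$, and use $E|Lf(W)|\le\chi(y)$. Since $Pf(y)=E[f(W)]$, we obtain
$$E|f(W)-Pf(y)|\le2E|f(W)-m_0|\le\sigma(y),\tag{20}$$
where $\sigma\triangleq2\chi+34\chi\ln(1+N/\chi)$.

Next, let $P(y,x)>0$, and truncate $f$ to the interval with endpoints $Pf(y)$ and $Pf(x)$. Let $\ell$ be its length. The map $\tau$ is 1-Lipschitz and fixes both endpoints. So (20) gives $|Ph(y)-Pf(y)|\le\sigma(y)$, and likewise at $x$. By (19),
$$\ell\le\sigma(y)+\sigma(x)+\sqrt{2\ell\Lambda(y,x)}\le\sigma(y)+\sigma(x)+\frac\ell2+\Lambda(y,x).$$
Taking the supremum over $f$, we get
$$d_N(y,x)\le2\big(\sigma(y)+\sigma(x)+\Lambda(y,x)\big).$$
Finally, $\sigma$ is a concave increasing function of $\chi$. By Jensen's inequality, $E[\sigma(X_0)]\le4r+68r\ln(1+N/(2r))$, which completes the proof. ∎

### B. Lemma 7

Drop the superscripts $B,i$. For $k\ge1$, let
$$u_k(v)\triangleq\Pr(\text{at most $i$ of }X_0,\ldots,X_{k-1}\text{ lie in }B\mid X_0=v).$$
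Then $Pu_k=g_k$ and $u_{k+1}\le\min\{u_k,g_k\}$. Hence, $Lu_k\le u_k-u_{k+1}$. By (17) and telescoping, $\sum_{k\ge1}\|Lu_k\|\le2$.

Let $\epsilon_k$ be the sign of $g_k(x)-g_k(y)$, and let $f=\sum_{k=1}^{n-1}\epsilon_ku_k$. Then $\|Lf\|\le2$ and $\operatorname{osc}f\le n$. Since $g_0=1$,
$$\sum_{k=0}^{n-1}|g_k(x)-g_k(y)|=Pf(x)-Pf(y)\le2d_n(y,x).$$
As $g_k(y)$ is nonincreasing in $k$, we also have $\sum_k|g_k(y)-g_{k+1}(y)|\le1$. Adding the two bounds proves the lemma. ∎

### C. Lemma 8

*1) Removing exceptional states:* Let $H\triangleq\{v:w(v)>rn^3\}$. By Lemma 6 and Markov's inequality, $\pi(H)\le n^{-3}$. In $\Sigma$, discard the terms with $a\in H$ or $b\in H$, and restrict each expectation to the event that $X^n$ avoids $H$. Call the result $\Sigma'$. Since
$$|\zeta_{s,t}(a,b)|\le\big(I(X_s=a)+q_s(a)\big)\big(I(X_t=b)+q_t(b)\big),$$
we have $|\Sigma-\Sigma'|\le\frac{n^2}2(4n+8)\pi(H)\le6$.

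*2) Factorization:* Fix $y,z$ and $a,b\notin H$. Put $B=\{a,b\}\cup H$, and let $P_B$ be $P$ with the columns in $B$ set to zero. With $m=t-s-1$ and $k=n-t$, the Markov property shows that the restricted expectation equals
$$\pi_y\,\alpha^B_{s-1}(y)\,P(y,a)\big[P_B^m(a,z)-P_B^{m+1}(y,z)\big]\,P(z,b)\big[g_k^B(b)-g^B_{k+1}(z)\big].\tag{21}$$
Lemma 7 controls the second bracket. For the first, we use the following claim.

**Claim:** Let $\Gamma(y,a)\triangleq2w(a)+w(y)+2d_{rn^4}(y,a)$. For $1\le M\le n$,
$$\Big|\sum_{m=0}^{M-1}\big[P_B^m(a,z)-P_B^{m+1}(y,z)\big]\Big|\le I(z=a)+\pi_z\Gamma(y,a).\tag{22}$$

To prove the claim, note that $P_B^m(v,z)\le P^m(v,z)\le w(v)\pi_z$ for $m\ge1$. Because $H\subseteq B$, the function
$$f(v)\triangleq I(v\notin B)\sum_{m=1}^{M-1}P_B^m(v,z)/\pi_z$$
takes values in $[0,rn^4]$. Moreover, $Pf=\sum_{m=2}^MP_B^m(\cdot,z)/\pi_z$. So $Lf\le P(\cdot,z)/\pi_z$, and (17) gives $\|Lf\|\le2$. The sum in (22) equals
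$$I(z=a)-P_B^M(a,z)+P_B(a,z)-P_B(y,z)+\pi_z\big[Pf(a)-Pf(y)\big].$$
Bounding these terms one by one proves the claim.

*3) Summation:* By stationarity, $\alpha_j^B(y)\in[0,1]$ is nonincreasing in $j$. For fixed $t$, summation by parts therefore bounds
$$\Big|\sum_{m=0}^{t-2}\alpha^B_{t-2-m}(y)\big[P_B^m(a,z)-P_B^{m+1}(y,z)\big]\Big|$$
by twice the right side of (22). Summing (21) over $t$ with Lemma 7, we get
$$\begin{aligned}\Sigma'&\le2\sum_{y,a,z,b}\pi_yP(y,a)\big[I(z=a)+\pi_z\Gamma(y,a)\big]P(z,b)\gamma(z,b)\\&=2\bar\gamma\big(1+E[\Gamma(X_0,X_1)]\big).\end{aligned}$$
By Lemma 6, $E[\Gamma(X_0,X_1)]=O(\rho)$. Together with (6), this gives $\Sigma\le C\rho^2$.

For the second bound, use (21) with $H$ replaced by the empty set. Bound the first bracket in absolute value by $P^m(a,z)+P^{m+1}(y,z)$, whose average under $\pi_yP(y,a)$ is $2\pi_z$. There are fewer than $n$ values of $m$, so Lemma 7 gives $\Sigma\le2n\bar\gamma$. ∎

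## APPENDIX

### A. Proof of Lemma 9

The argument is a discrete form of Tanaka's formula for local time. Let the interval be $[c,c+\ell]$. Up to an additive constant,
$$\tau(x)=\tfrac12|x-c|-\tfrac12|x-c-\ell|.$$
Let $\varphi$ be either of the two absolute-value functions. By convexity, $P(\varphi\circ f)-\varphi\circ Pf$ is nonnegative. By stationarity, its mean equals that of $\varphi\circ f-\varphi\circ Pf$, which is at most $\|Lf\|\le1$. Hence, $\|Ph-\tau\circ Pf\|\le1$.

It follows that $\|Lh\|\le\|\tau\circ f-\tau\circ Pf\|+1\le2$, and that $\|LPh\|=\|PLh\|\le2$. Both $u=h$ and $u=Ph$ take values in $[c,c+\ell]$. Since $Lu$ has mean zero,
$$E[(u(X_1)-u(X_0))^2]=2\sum_x\pi_x\Big(u(x)-c-\frac\ell2\Big)Lu(x)\le\ell\,\|Lu\|\le2\ell .$$
∎
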